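# Rounding signed pairwise scores over $q$ labels: the approximation threshold for the range is $\Theta(q/\sqrt{\log q})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the assignment of $n$ items to $q$ groups under a score that is a sum of unary and pairwise terms of arbitrary signs, with no side constraints. We give a randomized polynomial time rounding algorithm that finds two assignments whose scores differ by an $\Omega(\sqrt{\log q}/q)$ fraction of the range of the score. For every sufficiently large fixed $q$, improving this by more than an absolute constant factor is NP-hard. The same threshold holds for maximizing the absolute value of the score, whereas the known threshold for nonnegative terms is $\Theta(\log q/q)$. Underlying these results is a Grothendieck inequality for $q$ labels, whose best constant we show to be $\Theta(q/\sqrt{\log q})$. As an application, the largest quantum violation of a bipartite Bell inequality with $q$ outcomes and real coefficients is $\Theta(q/\sqrt{\log q})$, when the number of questions and the dimension are unrestricted.

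## 1 Introduction

Worah [1] selects a subcohort of patients by writing a pairwise objective, relaxing it to a semidefinite program (SDP), and rounding in the manner of Goemans and Williamson [2]. A footnote there expresses surprise that such rounding succeeds on an objective that is not sign definite. This raises a general question: how much does the loss of sign definiteness cost?

With two labels, "in" and "out", Grothendieck's inequality shows that it costs at most a constant factor [3]. A heterogeneous disease calls for many subcohorts, however, and pairwise scores for such partitions naturally reward some pairs and penalize others. We therefore ask the question for $q$ labels.

We answer it up to absolute constants, both for the range of the score and for its largest absolute value. The best approximation ratio is $\Theta(\sqrt{\log q}/q)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 3.2 and 3.3). The algorithm combines a random hyperplane with a random quadratic form, which cancels the nonlinear terms that the hyperplane creates. The hardness proof uses a noise test with imaginary correlation.

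### 1.1 Related literature

For two labels, constant factor guarantees for signed objectives are due to Nesterov [5] and to Alon and Naor [3]. See also Friedland and Lim [6]. For $q$ labels and nonnegative terms, Kindler, Kolla and Trevisan [8] obtain ratio $\Omega(\log q/q)$, matching the Unique Games hardness of Khot, Kindler, Mossel and O'Donnell [9]. That analysis bounds each term from below, so it does not apply to negative coefficients.

For arbitrary signs, Culus and Toulouse [7] obtain the differential ratio $(2-\pi/2)/(q-1)^2$, where gains are measured from the worst assignment. A ratio $\Omega(1/q)$ is implicit in the $O(q)$ bound of Junge and Palazuelos [10] on Bell violations with $q$ outcomes, when combined with [3]. The best published lower bound on such violations that we know of is $\Omega(q/\log^2 q)$. It is due to Buhrman, Regev, Scarpa and de Wolf [11], building on [12, 13].

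We use several existing ideas. Giving tensor powers opposite signs on the two sides of a bilinear form is due to Krivine [4], and controlling a truncation error by a second vector program appears in [3]. Our reduction follows the template of [9], and the quantum strategy inside our gap example comes from [11, 12]. An imaginary Gaussian noise kernel appears in König's approach to the two-label Grothendieck constant (see [14]). The new ingredients are the rounding based on identity (7) below, and the use of Beckner's complex hypercontractivity [15] on sets of measure $1/q$.

## 2 Overview of our results

*Motivation:* Give each of $n$ items a label $z_i\in[q]$, where $q\ge2$. A *score* is a function

$$f(z)=\sum_i f_i(z_i)+\sum_{i<j}f_{ij}(z_i,z_j),$$

specified by tables of rational numbers of any sign. Its *range* is $\Delta(f)=\max f-\min f$. We want an assignment $z$ together with a second assignment $z'$ that certifies its gain, so that $f(z)-f(z')$ is a large fraction of $\Delta(f)$.

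*Contribution:* We prove the following.

- In randomized polynomial time one can find $z,z'$ with $f(z)-f(z')=\Omega(\sqrt{\log q}/q)\,\Delta(f)$. The same ratio follows for maximizing $|f|$, and for the differential measure $(f(z)-\min f)/\Delta(f)$.
- For large fixed $q$, it is NP-hard to approximate $\Delta(f)$ or $\max|f|$ within a factor $cq/\sqrt{\log q}$, for an absolute constant $c>0$. Thus allowing signs makes $\max|f|$ harder to approximate by a factor $\Theta(\sqrt{\log q})$.
- Unconditionally, the gap of the SDP is $\Theta(q/\sqrt{\log q})$. So is the largest bipartite Bell violation with $q$ outcomes.

*Organization:* Section 3 gives the relaxation, the algorithms and the main theorems. Section 4 gives applications, and Section 5 discusses limitations. The proofs follow the references.

## 3 Underlying theoretical problem

By subtracting row and column averages, write

$$f(z)=\mu+\sum_i\ell_i(z_i)+\sum_{i<j}F_{ij}(z_i,z_j).$$

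Here each $\ell_i$ sums to zero, and each $q\times q$ matrix $F_{ij}$ is *centered*, meaning that its rows and columns sum to zero. Put $F_{ji}=F_{ij}^{\mathsf T}$ and $F_{ii}=0$.

More generally, let $F=(F_{ij})_{i\in I,j\in J}$ be any finite array of real $q\times q$ matrices. For vectors $x_i,y_j\in\mathbb R^q$ define

$$B_F(x,y)=\sum_{i,j}x_i^{\mathsf T}F_{ij}y_j,\qquad \|F\|=\max_{\|x_i\|_1\le 1,\ \|y_j\|_1\le1}|B_F(x,y)|.$$

We identify label $a$ with the basis vector $e_a$. For probability vectors $p=(p_i)$, let $f(p)$ be the expected score when the labels are drawn independently from the $p_i$. With $\ell(p)=\sum_i\langle\ell_i,p_i\rangle$, we have

$$f(p)=\mu+\ell(p)+\tfrac12B_F(p,p).\tag{1}$$

The relaxation has one real vector for each index and label:

$$
\begin{aligned}
\mathrm{sdp}(F)=\max\ &\sum_{i,j,a,b}F_{ij}(a,b)\langle u_{ia},v_{jb}\rangle\\
\text{s.t. }\ &\langle u_{ia},u_{ia'}\rangle=\langle v_{ja},v_{ja'}\rangle=0\quad\text{for all } i,j\text{ and }a\ne a',\\
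&\textstyle\sum_a\|u_{ia}\|^2\le1,\quad\sum_b\|v_{jb}\|^2\le1\quad\text{for all }i,j.
\end{aligned}\tag{2}
$$

The extreme points $\pm e_a$ of the $\ell_1$ ball give one-dimensional feasible solutions, so $\|F\|\le\mathrm{sdp}(F)$.

> **Algorithm 1: Round the vectors**
>
> **Input:** A feasible solution of (2) in $\mathbb R^d$.
>
> **Output:** Vectors $x_i,y_j$ in the unit $\ell_1$ ball.
>
> 1. Set $\tau=\frac15\sqrt{\ln q}$, $c_{ia}=\|u_{ia}\|/\sqrt q$ and $c'_{jb}=\|v_{jb}\|/\sqrt q$. Let $\hat u_{ia},\hat v_{jb}$ be the normalized vectors. Coordinates belonging to zero vectors are set to zero throughout.
> 2. Draw $\xi\in\mathbb R$, $g\in\mathbb R^d$ and $\Gamma\in\mathbb R^{d\times d}$ with independent standard Gaussian entries. Set $\sigma^2=\tau|\xi|+\tau^2/2$.
> 3. Set
> $$G_{ia}=\sqrt{\tau|\xi|}\,\langle g,\hat u_{ia}\rangle+\tfrac{\tau}{\sqrt2}\,\hat u_{ia}^{\mathsf T}\Gamma\hat u_{ia},$$
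> $$H_{jb}=\mathrm{sign}(\xi)\sqrt{\tau|\xi|}\,\langle g,\hat v_{jb}\rangle-\tfrac{\tau}{\sqrt2}\,\hat v_{jb}^{\mathsf T}\Gamma\hat v_{jb}.$$
> 4. Set $X_{ia}=c_{ia}e^{G_{ia}-\sigma^2/2}$ and $Y_{jb}=c'_{jb}e^{H_{jb}-\sigma^2/2}$.
> 5. **Return** $x_i=X_i/\max(1,\|X_i\|_1)$ and $y_j=Y_j/\max(1,\|Y_j\|_1)$.

To pass from these vectors to assignments, let $\nu=(1/q,\dots,1/q)$, and let $\Pi$ be the orthogonal projection of $\mathbb R^q$ onto $\nu^\perp$. For $\|x\|_1\le1$, with positive and negative parts $x_+$ and $x_-$, define the probability vectors

$$x^{\pm}=x_\pm+(1-\|x_\pm\|_1)\nu.\qquad\text{Then}\quad x^+-x^-=\Pi x.\tag{3}$$

We apply this notation to tuples one index at a time.

> **Algorithm 2: Find two assignments**
>
> **Input:** A score $f$ and a failure probability $\delta$.
>
> **Output:** Assignments $z,z'$.
>
> 1. Compute $\ell$ and $F$. Find a feasible solution of (2) with value $V\ge\mathrm{sdp}(F)/2$.
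> 2. Run Algorithm 1 independently $O(q^2\log(2/\delta))$ times.
> 3. Run the Alon–Naor algorithm (Fact 6.1) equally often on the matrix $(c_{ia}F_{ij}(a,b)c'_{jb})$. Each run returns signs $s_{ia},s'_{jb}$, which give a further pair $x_{ia}=c_{ia}s_{ia}$, $y_{jb}=c'_{jb}s'_{jb}$.
> 4. Among all these pairs, keep the one maximizing $|B_F(x,y)|$. Let $\overline z$ maximize $\ell$ and let $\underline z$ minimize it.
> 5. Evaluate $f$ at the four points $(x^\pm+y^\pm)/2$, and at $\nu$, $\overline z$, $\underline z$, $(\nu+\overline z)/2$ and $(\nu+\underline z)/2$.
> 6. By conditional expectations, turn the best of these nine points into an assignment $z$ without decreasing $f$. Turn the worst into $z'$ without increasing $f$. **Return** $z,z'$.

As is usual for SDP rounding, we describe the algorithms with real arithmetic and exact Gaussian samples.

**Theorem 3.1 (Grothendieck inequality for $q$ labels).** *For every $q\ge2$ and every array $F$,*

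$$\mathrm{sdp}(F)\le\frac{33\,q}{\sqrt{\ln q}}\,\|F\|.$$

**Theorem 3.2 (Approximation).** *Algorithm 2 runs in time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$,*

$$f(z)-f(z')\ge\frac{\sqrt{\ln q}}{1200\,q}\,\Delta(f).$$

*In that event, $\max(|f(z)|,|f(z')|)\ge\frac{\sqrt{\ln q}}{2401\,q}\max|f|$.*

**Theorem 3.3 (Hardness).** *For every fixed $q\ge2$, there is a polynomial time map from CNF formulas to scores $f$ with $f(\nu)=0$, such that*

- *satisfiable formulas give $\max f\ge 1/(144\sqrt{\ln q})$;*
- *unsatisfiable formulas give $\max|f|\le8/q$.*

*Hence, whenever $q/(2304\sqrt{\ln q})>1$, it is NP-hard to approximate $\Delta(f)$ or $\max|f|$ within any smaller factor.*

**Theorem 3.4 (SDP gap).** *For every $q\ge2$ there is a nonzero array $F$ of centered matrices with*

$$\mathrm{sdp}(F)\ge 2^{-13}\frac{q}{\sqrt{\ln q}}\,\|F\|.$$

## 4 Applications

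### 4.1 Scores for subcohorts and tests

Theorem 3.2 applies to partitions of patients into $q$ subcohorts under any pairwise rewards and penalties, which may depend on the labels.

It also applies to the design of an additive test. Give each gene $i$ a menu of $q$ functions $\varphi_{i1},\dots,\varphi_{iq}$ of its expression level. These could be weighted cutoffs, together with the zero function. A choice $z$ defines the test $T_z=\sum_i\varphi_{iz_i}$. For any rational $\lambda,\lambda'$, the empirical criterion

$$\mathbb E_{\rm cases}T_z-\mathbb E_{\rm controls}T_z+\lambda\big(\mathrm{Var}_{\rm controls}T_z-\mathrm{Var}_{\rm cases}T_z\big)-\lambda'\,\#\{i:\varphi_{iz_i}\neq0\}$$

is a score. It trades off separation, homogeneity of the cases, and sparsity. Its pairwise terms are differences of covariances, so they can have either sign.

### 4.2 Bell inequalities

An array $F$ is also a Bell functional, with question sets $I,J$ and $q$ outcomes for each party. Its classical value is

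$$\omega(F)=\max_{\alpha:I\to[q],\ \beta:J\to[q]}\Big|\sum_{i,j}F_{ij}(\alpha(i),\beta(j))\Big|.$$

Its quantum value $\omega^*(F)$ is the supremum of $|\sum F_{ij}(a,b)P_{ij}(a,b)|$ over probabilities of the form $P_{ij}(a,b)=\langle\psi,(M_{ia}\otimes M'_{jb})\psi\rangle$. Here $\psi$ is a bipartite unit vector, and $(M_{ia})_a$ and $(M'_{jb})_b$ are local measurements.

**Theorem 4.1 (Number of outcomes).** *For $q\ge 2$, every Bell functional with $q$ outcomes satisfies*

$$\omega^*(F)\le\frac{134\,q}{\sqrt{\ln q}}\,\omega(F).$$

*Some such functional satisfies $\omega^*(F)\ge2^{-11}\frac{q}{\sqrt{\ln q}}\,\omega(F)>0$.*

This closes the gap between the bounds $O(q)$ of [10] and $\Omega(q/\log^2q)$ of [11]. The example uses a local dimension much larger than $q$. When the dimension equals the number of outcomes, as in [11], imaginary noise still gains a logarithm over that paper, at the price of signed coefficients.

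**Theorem 4.2 (Local dimension).** *If $N\ge4$ is a power of two, there is a Bell functional with $N$ outcomes on which the maximally entangled state of local dimension $N$ achieves at least $e^{-2}\big(\frac{N-1}{\ln N}-1\big)$ times the classical value.*

## 5 Conclusion and limitations

For the range and the largest absolute value of a signed pairwise score, the order $q/\sqrt{\log q}$ is attained by SDP rounding and is NP-hard to improve.

Three limitations remain. First, we do not handle hard side constraints, such as the requirement in [1] that a sparse hyperplane cut out the subcohort. Second, the constants are not optimized, and we report no experiments. Third, suppose an algorithm need only make $f(z)-\min f$ large, without exhibiting a witness $z'$. Then the best ratio lies between $\Omega(\sqrt{\log q}/q)$ and $O(\log q/q)$ (Remark 8.7), and we do not determine it.

## References

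1. P. Worah. A Goemans-Williamson type algorithm for identifying subcohorts in clinical trials. arXiv:2506.10879, 2025.
2. M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
3. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
4. J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
5. Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
6. S. Friedland and L.-H. Lim. Symmetric Grothendieck inequality. arXiv:2003.07345, 2020.
7. J.-F. Culus and S. Toulouse. 2 CSPs all are approximable within a constant differential factor. *ISCO*, 2018.
8. G. Kindler, A. Kolla and L. Trevisan. Approximation of non-boolean 2CSP. *SODA*, 2016.
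9. S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.
10. M. Junge and C. Palazuelos. Large violation of Bell inequalities with low entanglement. *Comm. Math. Phys.*, 2011.
11. H. Buhrman, O. Regev, G. Scarpa and R. de Wolf. Near-optimal and explicit Bell inequality violations. *Theory Comput.*, 2012.
12. J. Kempe, O. Regev and B. Toner. Unique games with entangled provers are easy. *SIAM J. Comput.*, 2010.
13. S. Khot and N. Vishnoi. The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *J. ACM*, 2015.
14. M. Braverman, K. Makarychev, Y. Makarychev and A. Naor. The Grothendieck constant is strictly smaller than Krivine's bound. *Forum Math. Pi*, 2013.
15. W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.
16. E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
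17. S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.*, 2023.
18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## 6 Proof of Theorem 3.1

We use the classical Grothendieck inequality in its algorithmic form.

**Fact 6.1 ([3, 4]).** *For a real matrix $M$, let $W$ be the maximum of $\sum M_{kl}\langle h_k,h'_l\rangle$ over vectors of norm at most one in a real Hilbert space. A randomized polynomial time algorithm returns signs with $\mathbb E\sum M_{kl}s_ks'_l\ge0.56\,W$.*

Fix a feasible solution of (2) with value $V$. Let $W$ be the quantity of Fact 6.1 for the matrix $(c_{ia}F_{ij}(a,b)c'_{jb})$. By feasibility and Cauchy–Schwarz,

$$\sum_ac_{ia}^2\le\frac1q,\qquad\sum_ac_{ia}\le1,\tag{4}$$

and likewise for $c'$. So $(c_{ia}s_{ia})_a$ lies in the unit $\ell_1$ ball for any signs, and Fact 6.1 gives $W\le\|F\|/0.56$.

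We will show that the output of Algorithm 1 satisfies

$$\mathbb E\,[\xi B_F(x,y)]\ge\frac{\tau V}{q}-3.2\,W.\tag{5}$$

Since $\mathbb E|\xi|<0.8$, this gives $\tau V/q\le(0.8+3.2/0.56)\|F\|\le6.6\|F\|$, which is the theorem.

*Before normalization.* Condition on $\xi$, and write $\mathbb E'$ for expectation over $g$ and $\Gamma$. The variables $G_{ia},H_{jb}$ are jointly Gaussian with mean zero and variance $\sigma^2$. With $\rho=\langle\hat u_{ia},\hat v_{jb}\rangle$, the covariance of $G_{ia}$ and $H_{jb}$ is $\tau\xi\rho-\tau^2\rho^2/2$. Therefore

$$\mathbb E'[X_{ia}Y_{jb}]=c_{ia}c'_{jb}\,e^{\tau\xi\rho-\tau^2\rho^2/2}.\tag{6}$$

As a function of $\xi$, the exponential is the density of $\mathcal N(\tau\rho,1)$ with respect to $\mathcal N(0,1)$. Hence

$$\mathbb E\big[\xi\,e^{\tau\xi\rho-\tau^2\rho^2/2}\big]=\tau\rho.\tag{7}$$

Since $c_{ia}c'_{jb}\rho=\langle u_{ia},v_{jb}\rangle/q$, we obtain the exact identity

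$$\mathbb E\,[\xi B_F(X,Y)]=\tau V/q.\tag{8}$$

*The cost of normalization.* Again condition on $\xi$, and take $L_k$ norms with respect to $\mathbb E'$. The lognormal moments are

$$\|X_{ia}\|_{L_2}=c_{ia}e^{\sigma^2/2},\qquad\|X_{ia}\|_{L_4}=c_{ia}e^{3\sigma^2/2}.$$

For fixed $i$ the vectors $\hat u_{ia}$ are orthogonal, so the Gaussians $G_{ia}$ are uncorrelated and hence independent. By (4), the sum $S_i=\sum_aX_{ia}$ has mean at most $1$ and variance at most $e^{\sigma^2}/q$.

We have $X_{ia}-x_{ia}=X_{ia}D_i$, where $D_i=1-1/\max(1,S_i)$. Note that $0\le D_i\le1$ and $D_i\le(S_i-1)_+\le|S_i-\mathbb E'S_i|$. Thus $\mathbb E'D_i^4\le\mathbb E'D_i^2\le e^{\sigma^2}/q$. By Hölder's inequality,

$$\|X_{ia}-x_{ia}\|_{L_2}\le c_{ia}\,e^{7\sigma^2/4}q^{-1/4}.$$

Also $\|x_{ia}\|_{L_2}\le c_{ia}e^{\sigma^2/2}$, since $0\le x_{ia}\le X_{ia}$. The same bounds hold for $Y$ and $y$.

Now write

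$$B_F(X,Y)-B_F(x,y)=B_F(X-x,Y)+B_F(x,Y-y).$$

Regard the random coordinates as vectors in the Hilbert space $L_2$. The definition of $W$, applied to each of the two terms, gives

$$\big|\mathbb E'B_F(X,Y)-\mathbb E'B_F(x,y)\big|\le2\,e^{9\sigma^2/4}q^{-1/4}\,W.$$

By the arithmetic–geometric mean inequality and the choice $\tau^2=(\ln q)/25$,

$$\frac{9\sigma^2}{4}=\frac{9\tau|\xi|}4+\frac{9\tau^2}8\le\frac{\xi^2}4+\frac{99\tau^2}{16}\le\frac{\xi^2}4+\frac{\ln q}4.$$

Consequently

$$\big|\mathbb E[\xi B_F(X,Y)]-\mathbb E[\xi B_F(x,y)]\big|\le2W\,\mathbb E\big[|\xi|e^{\xi^2/4}\big]=\frac{8W}{\sqrt{2\pi}}\le3.2\,W.$$

Together with (8), this proves (5). $\square$

## 7 Proof of Theorem 3.2

The feasible Gram matrices of (2) contain a ball of inverse polynomial radius around $\mathrm{Id}/(2q)$, inside the subspace defined by the orthogonality constraints. Also, $\mathrm{sdp}(F)$ is at least the largest absolute entry of $F$. So Step 1 takes polynomial time, as do the other steps.

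Put $t=\tau V/q$. We first show that, with probability at least $1-\delta$, the pair kept in Step 4 satisfies

$$|B_F(x,y)|\ge t/14.\tag{9}$$

This is trivial if $V=0$. Otherwise there are two cases.

*Case $W\ge t/7$.* A run in Step 3 has value at most $W$ and expectation at least $0.56W$. Its value is therefore at least $W/2\ge t/14$ with probability at least $0.12$.

*Case $W<t/7$.* By (5), a run of Algorithm 1 has $\mathbb E[\xi B_F(x,y)]\ge t/2$. Let $P$ be the probability that $|B_F(x,y)|\ge t/4$. Since $|B_F(x,y)|\le\|F\|\le2V$, Cauchy–Schwarz gives $t/2\le t/4+2V\sqrt P$. Thus $P\ge\tau^2/(64q^2)$.

In both cases $O(q^2\log(2/\delta))$ runs suffice for (9).

Let $D$ be the difference between the largest and smallest values found in Step 5, so that $f(z)-f(z')\ge D$. The form $B_F$ is symmetric and its matrices are centered. So (1) and (3) give

$$f\Big(\frac{x^++y^+}2\Big)+f\Big(\frac{x^-+y^-}2\Big)-f\Big(\frac{x^++y^-}2\Big)-f\Big(\frac{x^-+y^+}2\Big)=\frac14B_F(x,y).$$

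Hence $D\ge t/112$, and

$$\|F\|\le2V=\frac{2qt}{\tau}\le\frac{1120\,q}{\sqrt{\ln q}}\,D.$$

For any assignment $w$, equation (1) also gives

$$\ell(w)=4f\big((\nu+w)/2\big)-3f(\nu)-f(w).$$

Thus $|\ell(\overline z)|$ and $|\ell(\underline z)|$ are at most $4D$. Using (1) once more, and $q/\sqrt{\ln q}\ge2$,

$$\Delta(f)\le\ell(\overline z)-\ell(\underline z)+\|F\|\le\Big(8+\frac{1120\,q}{\sqrt{\ln q}}\Big)D\le\frac{1200\,q}{\sqrt{\ln q}}\,D.$$

Finally, let $m=\max(|f(z)|,|f(z')|)$. Then $D\le2m$ and $\max|f|\le m+\Delta(f)$, which gives the last claim. $\square$

## 8 Proof of Theorem 3.3

### 8.1 Results that we use

Give $\mathbb Z_q^R$ the uniform measure, and write $\langle h,h'\rangle=\mathbb E[hh']$. Let $h=\sum_{S\subseteq[R]}h_S$ be the orthogonal (Efron–Stein) decomposition [18]. For $\rho\in\mathbb C$ put

$$T_\rho h=\sum_S\rho^{|S|}h_S,\qquad\mathrm{Inf}_r(h)=\sum_{S\ni r}\|h_S\|_2^2.$$

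The operator $T_\rho$ has kernel

$$K_\rho(x,x')=\prod_{r=1}^R\big(1+\rho\,(q\mathbf 1[x_r=x'_r]-1)\big).$$

On Gaussian space, $T_\rho$ multiplies the Hermite component of degree $k$ by $\rho^k$. We write $\mathrm i=\sqrt{-1}$.

**Fact 8.1 (Hypercontractivity [15, 18]).** *Let $1<p\le2$ and $p'=p/(p-1)$. On Gaussian space and on the Boolean cube, in every dimension, $\|T_\rho h\|_{p'}\le\|h\|_p$ holds both for $\rho=p-1$ and for $\rho=\mathrm i\sqrt{p-1}$.*

Fix a real orthonormal basis of the functions on $\mathbb Z_q$ that contains the constant $1$. Any $h:\mathbb Z_q^R\to\mathbb R$ is a multilinear polynomial in the nonconstant basis functions of its coordinates. Its *Gaussian version* is obtained by substituting independent standard Gaussians for these basis functions.

**Fact 8.2 (Invariance principle [16]).** *For every $q$ and $\eta>0$ there is $\kappa>0$, independent of $R$, with the following property. If $h:\mathbb Z_q^R\to[0,1]$ has $\mathrm{Inf}_r(T_{1/2}h)\le\kappa$ for all $r$, then the Gaussian version $Q$ of $T_{1/2}h$ satisfies $\mathbb E\,\mathrm{dist}(Q,[0,1])^2\le\eta^2$.*

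The hypothesis in [16] concerns influences of degree at most some $k$. These are at most $4^k\,\mathrm{Inf}_r(T_{1/2}h)$, so the form above follows.

A *unique game* is a distribution on triples $(v,w,\pi)$. Here $v$ and $w$ are vertices on the two sides of a bipartite graph, and $\pi$ is a permutation of $[R]$. Its *value* is the maximum of $\Pr[\pi(\lambda(v))=\lambda(w)]$ over labelings $\lambda$.

**Fact 8.3 (Consequence of the 2-to-2 theorem [17]).** *For every $\delta\in(0,1/3)$ there is $R$ such that it is NP-hard to distinguish unique games on $R$ labels of value at least $1/3$ from those of value at most $\delta$.*

### 8.2 The reduction

Set $s=1/\lceil\sqrt{\ln q}\,\rceil$ and $\varepsilon=s/4$. Then

$$s^2\le\min(1,1/\ln q),\qquad\varepsilon\ge1/(8\sqrt{\ln q}).$$

Fix a unique game. For $x\in\mathbb Z_q^R$, define $x^\pi$ by $(x^\pi)_{\pi(r)}=x_r$, and let $[x]$ be the class of $x$ modulo constant vectors. Let $I$ and $J$ be disjoint copies of the set of pairs $(w,[x])$. Labelings $\alpha:I\to\mathbb Z_q$ and $\beta:J\to\mathbb Z_q$ define functions

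$$A_w(x)=\alpha(w,[x])+x_1,\qquad A'_w(x)=\beta(w,[x])+x_1.$$

Each of these functions takes every value with probability exactly $1/q$.

Draw $v$ from the game, and then draw $(w,\pi)$ and $(w',\pi')$ independently given $v$. Draw $x,x'$ independently and uniformly. Our score is

$$f(\alpha,\beta)=\mathbb E\Big[\operatorname{Im}K_{\mathrm i\varepsilon}(x,x')\,\Big(\mathbf 1\big[A_w(x^\pi)=A'_{w'}(x'^{\,\pi'})\big]-\frac1q\Big)\Big].\tag{10}$$

It has the form $\sum_{i\in I,j\in J}F_{ij}(\alpha(i),\beta(j))$ with rational centered matrices $F_{ij}$. In particular $f(\nu)=0$. For fixed $q$ and $R$ it can be computed in polynomial time. Since $\mathbb E\operatorname{Im}K_{\mathrm i\varepsilon}=0$, the term $-1/q$ does not affect the value of (10).

**Lemma 8.4 (Completeness).** *For $r,r'\in[R]$,*

$$\mathbb E_{x,x'}\big[\operatorname{Im}K_{\mathrm i\varepsilon}(x,x')\,\mathbf 1[x_r=x'_{r'}]\big]=\varepsilon(1-1/q)\,\mathbf 1[r=r'].$$

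*Proof.* The left side is $\sum_a\operatorname{Im}\langle\mathbf 1[x_r=a],T_{\mathrm i\varepsilon}\mathbf 1[x_{r'}=a]\rangle$. The constant components contribute a real number. The degree one components have inner product $1/q-1/q^2$ if $r=r'$, and zero otherwise. $\square$

**Lemma 8.5 (Imaginary noise on small sets).** *For every $q$ there is $\kappa\in(0,1]$ with the following property. Suppose $h,h':\mathbb Z_q^R\to[0,1]$ have mean $1/q$, and all influences of $T_{1/2}h$ and $T_{1/2}h'$ are at most $\kappa$. Then*

$$|\langle h,T_{\mathrm i\varepsilon}h'\rangle|\le7.5/q^2.$$

*Proof.* Let $Q,Q'$ be the Gaussian versions of $T_{1/2}h$ and $T_{1/2}h'$, and let $p=1+s^2$. Passing to Gaussian versions preserves inner products degree by degree. Since $\varepsilon=s/4$, Hölder's inequality and Fact 8.1 give

$$|\langle h,T_{\mathrm i\varepsilon}h'\rangle|=|\langle Q,T_{\mathrm is}Q'\rangle|\le\|Q\|_p\|Q'\|_p.$$

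Take $\kappa$ from Fact 8.2, for an $\eta$ to be chosen. Let $\bar Q$ be $Q$ clipped to $[0,1]$. Then $\|Q-\bar Q\|_2\le\eta$, so $\mathbb E\bar Q^p\le\mathbb E\bar Q\le1/q+\eta$. Hence

$$\|Q\|_p\le(1/q+\eta)^{1/p}+\eta,$$

and the same holds for $Q'$. As $\eta\to0$, the square of this bound tends to

$$q^{-2/p}\le q^{-2+2s^2}\le e^2q^{-2}.$$

Since $e^2<7.5$, a small enough $\eta=\eta(q)$ proves the lemma. $\square$

**Lemma 8.6 (Soundness).** *If the game has value at most $\delta=\kappa/(4q)$, then $|f(\alpha,\beta)|\le8/q$ for all $\alpha,\beta$.*

*Proof.* Define $h_{va}(x)=\Pr_{(w,\pi)\mid v}[A_w(x^\pi)=a]$, and define $h'_{va}$ from $A'$ in the same way. These functions take values in $[0,1]$ and have mean $1/q$. Moreover,

$$f(\alpha,\beta)=\mathbb E_v\sum_a\operatorname{Im}\langle h_{va},T_{\mathrm i\varepsilon}h'_{va}\rangle.\tag{11}$$

Call $v$ *bad for $\alpha$* if $\mathrm{Inf}_r(T_{1/2}h_{va})>\kappa$ for some $a$ and some $r=r(v)$. Put

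$$m_w(r)=\sum_a\mathrm{Inf}_r\big(T_{1/2}\mathbf 1[A_w=a]\big).$$

Since $k4^{-k}\le1$ for all $k\ge0$, we have $\sum_rm_w(r)\le\sum_a\|\mathbf 1[A_w=a]\|_2^2=1$. We can therefore label each $w$ at random, giving label $r$ probability at least $m_w(r)$. Label each bad $v$ by $r(v)$, and the others arbitrarily. Influences are convex, so for bad $v$,

$$\mathbb E_{(w,\pi)\mid v}\,m_w(\pi(r(v)))>\kappa.$$

The expected value of this labeling is at least $\kappa\Pr[v\text{ is bad for }\alpha]$. So that probability is at most $\delta/\kappa$. The same holds for $\beta$.

If $v$ is bad for neither labeling, the sum in (11) is at most $7.5/q$ in absolute value, by Lemma 8.5. For every $v$ it is at most $\sum_a\|h_{va}\|_2\|h'_{va}\|_2\le1$. Thus $|f|\le7.5/q+2\delta/\kappa=8/q$. $\square$

To prove Theorem 3.3, apply Fact 8.3 with $\delta=\kappa/(4q)$. Lemma 8.6 handles games of value at most $\delta$.

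Suppose instead that a labeling $\lambda$ has value at least $1/3$. Set $\alpha(w,[x])=\beta(w,[x])=x_{\lambda(w)}-x_1$, so that $A_w(x)=A'_w(x)=x_{\lambda(w)}$. By Cauchy–Schwarz over $v$, both sampled constraints hold with probability at least $1/9$. In that event $\pi^{-1}(\lambda(w))=\pi'^{-1}(\lambda(w'))$. Lemma 8.4 now gives

$$f(\alpha,\beta)\ge\frac{\varepsilon(1-1/q)}{9}\ge\frac1{144\sqrt{\ln q}}.$$

Since $f(\nu)=0$, this also bounds $\Delta(f)$ from below. In the other case $\Delta(f)\le16/q$. The theorem follows. $\square$

**Remark 8.7.** In (10), replace $\operatorname{Im}K_{\mathrm i\varepsilon}$ by the nonnegative kernel $K_{s^2/4}$ and drop the term $-1/q$. This is the test of [9]. The same proof, with the real case of Fact 8.1, gives a score $f\ge0$ whose maximum is either $\Omega(1/\log q)$ or at most $8/q$. Differential ratio $\gamma$ then forces $f(z)\ge\gamma\max f$, which yields the bound $O(\log q/q)$ quoted in Section 5. Imaginary noise gains over real noise because Fact 8.1 allows modulus $\sqrt{p-1}$ in place of $p-1$.

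## 9 Proofs of Theorems 3.4 and 4.1

*Upper bound.* Let $F^\circ_{ij}=\Pi F_{ij}\Pi$. By (3),

$$B_{F^\circ}(x,y)=B_F(x^+-x^-,\,y^+-y^-).$$

On probability vectors $|B_F|\le\omega(F)$, so

$$\|F^\circ\|\le4\,\omega(F).\tag{12}$$

Consider a quantum strategy. By Naimark dilation we may take its measurements to be projective. The vectors $u_{ia}=(M_{ia}\otimes\mathrm{Id})\psi$ and $v_{jb}=(\mathrm{Id}\otimes M'_{jb})\psi$ are then feasible for (2), under the real part of the inner product. They satisfy $\langle u_{ia},v_{jb}\rangle=P_{ij}(a,b)$. Hence $\omega^*\le\mathrm{sdp}$ for every array.

The marginals $p_i$ and $p'_j$ of $P_{ij}$ depend only on $i$ and on $j$ respectively, and

$$P_{ij}=\Pi P_{ij}\Pi+p_i\nu^{\mathsf T}+\nu\,(p'_j)^{\mathsf T}-\nu\nu^{\mathsf T}.$$

Pairing with $F$ gives $\omega^*(F)\le\mathrm{sdp}(F^\circ)+3\omega(F)$. By Theorem 3.1 and (12),

$$\omega^*(F)\le\Big(\frac{132\,q}{\sqrt{\ln q}}+3\Big)\omega(F)\le\frac{134\,q}{\sqrt{\ln q}}\,\omega(F).$$

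*Lower bound.* We apply the reduction of Section 8 to the Khot–Vishnoi game [13].

Let $N$ be a power of two. Let $\mathcal H\subset\{\pm1\}^N$ be the group formed by the $N$ rows of the Walsh–Hadamard matrix, under coordinatewise multiplication. Each coset of $\mathcal H$ consists of $N$ orthogonal vectors. The vertices on each side of the game are the cosets, and the labels of a coset are its elements.

To draw a constraint, choose a uniform coset $v$ and a vector $\zeta\in\{\pm1\}^N$ with independent coordinates of mean $1/2$. Set $w=v\zeta$ and $\pi(t)=t\zeta$.

A labeling selects sets $L,L'\subset\{\pm1\}^N$ of density $1/N$, one for each side. By Fact 8.1 with $p=3/2$, its value is

$$N\langle\mathbf 1_L,T_{1/2}\mathbf 1_{L'}\rangle\le N\cdot N^{-4/3}=N^{-1/3}.$$

Take $N$ large enough for Lemma 8.6, and let $F$ be the array of (10). Then $\omega(F)\le8/q$. Since $F=F^\circ$, inequality (12) gives $\|F\|\le32/q$.

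Now let the two parties share the maximally entangled state of local dimension $N$. On question $(w,[x])$, a party measures in the orthonormal basis $\{t/\sqrt N:t\in w\}$. On obtaining the label $t$, it answers $x_t-x_1$.

The labels $t\in w$ and $t'\in w'$ occur with probability $(t^{\mathsf T}t')^2/N^3$, which does not depend on $x$ or $x'$. For $w=v\zeta$ and $w'=v\zeta'$, the probability that $\pi^{-1}(t)=\pi'^{-1}(t')$ is

$$\sum_{t_0\in v}\frac{\big((t_0\zeta)^{\mathsf T}(t_0\zeta')\big)^2}{N^3}=\Big(\frac{\zeta^{\mathsf T}\zeta'}N\Big)^2.$$

By Jensen's inequality, its expectation is at least $(1/4)^2$. Lemma 8.4 therefore gives

$$\mathrm{sdp}(F)\ge\omega^*(F)\ge\frac{\varepsilon(1-1/q)}{16}\ge\frac1{256\sqrt{\ln q}}.$$

In particular $F\neq0$, and $\omega(F)>0$ by (12). Dividing by $\omega(F)\le8/q$ completes Theorem 4.1. Dividing by $\|F\|\le32/q$ proves Theorem 3.4. $\square$

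## 10 Proof of Theorem 4.2

The questions are the cosets of $\mathcal H$, and the answers are their elements. Let $\theta=1/\sqrt{\ln N}$. Give the pair of answers $t,t'\in\{\pm1\}^N$ the coefficient

$$N\,4^{-N}\operatorname{Re}\prod_{r=1}^N(1+\mathrm i\theta\,t_rt'_r).$$

A classical strategy selects sets $L,L'$ of density $1/N$. By Fact 8.1 with $p=1+\theta^2$, the absolute value of its payoff is at most

$$N\,|\langle\mathbf 1_L,T_{\mathrm i\theta}\mathbf 1_{L'}\rangle|\le N^{1-2/p}\le e^2/N.$$

Measuring the maximally entangled state in the coset bases, as in Section 9, gives the payoff

$$\operatorname{Re}\,\mathbb E_{t,t'}\Big[\Big(\frac{t^{\mathsf T}t'}N\Big)^2\prod_r(1+\mathrm i\theta\,t_rt'_r)\Big]=\frac1N-\theta^2\Big(1-\frac1N\Big).$$

Indeed, on expanding the square, each of the $N$ diagonal terms contributes $1/N^2$, and each of the other $N(N-1)$ terms contributes $-\theta^2/N^2$. The absolute value of this payoff is $\frac1N\big(\frac{N-1}{\ln N}-1\big)$. Comparing with $e^2/N$ proves the theorem. $\square$
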